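# Estimating the loss of the best sliding window denoiser

Claude

*Autonomous unpublished manuscript*

Keyword(s): Universal denoising, loss estimation, minimax estimation, deconvolution

***Abstract*—The regret of a universal denoiser is the difference of two unobservable quantities: its own loss, and the loss $D_k$ of the best $k$-th order sliding window denoiser for the actual clean and noisy sequences. Loss estimators have been developed for the first. We ask how well the second can be estimated. For every invertible channel with no noiseless input, and every loss function, we show that $D_k$ and the regret of the DUDE algorithm can be estimated with error polynomially small in the sequence length $n$, uniformly over clean sequences and window sizes. This includes window sizes at which no denoiser can approach $D_k$. If the channel has noiseless inputs, a polynomial rate may be impossible.**

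**For the binary symmetric channel with crossover probability $\delta$, we also find the exact growth rate of the minimax error. If $k\to\infty$ and $k\le\kappa\log n$, for a constant $\kappa=\kappa(\delta)>0$, this error is $2^{(\beta+o(1))k}/\sqrt n$, where $\beta=2\delta(1-\delta)/(1-2\delta(1-\delta))<1$. The previously known estimator has worst case error $2^{(1+o(1))k}/\sqrt n$.**

## I. Introduction

In discrete denoising, an unknown individual sequence $x^n$ over an alphabet of size $M$ is corrupted by a known memoryless channel, and a denoiser tries to recover it from the output $Z^n$. The usual benchmark is $D_k(x^n,Z^n)$, the smallest loss attained on this pair of sequences by a rule that looks at windows of $2k+1$ noisy symbols. The DUDE [1] exceeds the benchmark by $O(M^k\sqrt{k/n})$ in expectation. Lower bounds on this excess, called the regret, were given in [2].

In data compression, both the code length and the empirical entropy with which it is compared can be computed from the data. In denoising, neither term of the regret is observable. An unbiased estimator of the first term was proposed in [3], and its concentration was studied in [4]–[7]. Our starting point is the work of Ordentlich, Viswanathan and Weinberger [5], [6], who used it to construct denoisers whose regret is small for many $k$ at once. Here we ask about the second term: how accurately can $D_k$ be estimated from $Z^n$ alone? An answer tells the user of a denoiser how much was left to gain at each window size.

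The best result known to us is a by-product of [4] and [5, Sec. IV]. There, the loss of the DUDE is estimated by the minimum $\tilde L_k$ of the estimated losses of all $k$-th order sliding window denoisers. This minimum also estimates $D_k$, with error $O(M^k\sqrt{k/n})$. That bound is no smaller than the regret bound itself, and it is void once there are more contexts than symbols. We show that neither limitation is inherent.

Section III gives a channel with noiseless inputs for which the error cannot be polynomially small. Section IV shows that for every invertible channel without such inputs it is polynomially small, uniformly in $k$. Noise helps because it spreads each clean context over many noisy ones, which limits the complexity of the expected counts.

Sections V and VI determine the growth rate in $k$ of the minimax error for the binary symmetric channel (BSC). For $\delta=0.1$, for example, the factor $2^k$ can be replaced by about $2^{0.22k}$, and by nothing exponentially smaller. The hard clean sequences are pathological in the sense of [5], in that their expected counts lie near the decision boundaries of the DUDE. We arrange for this to happen in $4^{k-o(k)}$ contexts at once.

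Several ideas come from other estimation problems. Kong and Valiant [8] showed, for linear prediction, that the best attainable loss can be estimated when it cannot be attained. For sums of absolute values of unknown parameters, optimal estimators improve on plug-in estimators by logarithmic factors [9], [10]. Section III uses the moment matching method of those papers. Power gains arise in predicting unseen species [11], [12], and in Gaussian deconvolution of a Gaussian-smoothed density, where the exponent is a ratio of variances (see, e.g., [13]). Section V identifies this last mechanism in $D_k$. Section VI uses oscillating perturbations, as is standard in deconvolution [14]. The main difficulty there is to realize them in a sequence with noisy, overlapping contexts.

## II. Notation and preliminaries

Let $\mathcal A$ be the alphabet, with $|\mathcal A|=M$. Let $\mathbf\Pi$ be the channel transition matrix, assumed invertible, and let $\Lambda(a,b)\ge0$ be the loss of reconstructing $a$ as $b$. We write $A\lesssim B$ if $A\le KB$. Here and below, $K$ is a constant that depends only on $\mathbf\Pi$ and $\Lambda$ and may change from line to line. We write $\log$ for the base 2 logarithm.

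Throughout, $1\le k\le n/4$, and sums over $i$ run over $k<i\le n-k$. The *context* of position $i$ is $C_i=(Z_{i-k}^{i-1},Z_{i+1}^{i+k})$, and its *window* is $W_i=(C_i,Z_i)$. The symbols of a context $c$ are denoted by $c_j$, $0<|j|\le k$. Let
$$D_k=\min_{f:\mathcal A^{2k+1}\to\mathcal A}\frac1n\sum_i\Lambda(x_i,f(W_i)),\qquad \mathcal E(n,k)=\inf_{\hat D}\max_{x^n}E\big|\hat D(Z^n)-D_k\big|.$$
The *error* of an estimator always means its expected absolute error.

For each context $c$, define
$$N_c(a,y)=\sum_i1\{C_i=c,\ x_i=a,\ Z_i=y\},\qquad \nu_c(a)=\sum_{i:x_i=a}\Pr(C_i=c),$$
$$\hat\nu_c(a)=\sum_i1\{C_i=c\}\,\mathbf\Pi^{-1}(Z_i,a),\qquad \hat N_c(a,y)=\hat\nu_c(a)\mathbf\Pi(a,y).$$
Then $E\hat\nu_c=\nu_c$ and $E\hat N_c=EN_c$. With $g_*(v)=\sum_y\min_b\sum_av(a,y)\Lambda(a,b)$, we have
$$D_k=\frac1n\sum_cg_*(N_c),\qquad \tilde L_k=\frac1n\sum_cg_*(\hat N_c).$$
The second expression is the modified estimator of [5], normalized by $n$. The DUDE outputs the symbols $b$ that attain the minima in $g_*(\hat N_c)$, with a fixed rule for ties.

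Each entry of $N_c-\hat N_c$ is a sum of zero mean terms. The $i$-th term has second moment $\lesssim\Pr(C_i=c)$, and terms more than $2k$ apart are independent. This and the Cauchy–Schwarz inequality give
$$\sum_cE\|N_c-\hat N_c\|_1^2\lesssim kn,\qquad E|\tilde L_k-D_k|\lesssim M^k\sqrt{k/n}.\tag{1}$$

We use the inequalities of Efron–Stein and McDiarmid [15], and two further tools. The first is a normal approximation [16, Theorem 3.6]. Let $S$ be a sum of at most $n$ random variables bounded by a constant. Suppose each is independent of the collection of those outside a set of size at most $d$. If $S$ has mean $\mu$ and variance $\sigma^2$, and $G$ is standard normal, then for every 1-Lipschitz $\psi$,
$$|E\psi(S)-E\psi(\mu+\sigma G)|\lesssim d^2n/\sigma^2+d^{3/2}\sqrt n/\sigma.\tag{2}$$

The second is Le Cam's method. Suppose two priors on $x^n$ induce laws $P_0,P_1$ on $Z^n$, and a quantity $F$ satisfies $E_j|F-\bar F_j|\le s$ under prior $j$, for constants $\bar F_0,\bar F_1$. Then every estimator satisfies
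$$\max_{x^n}E|\hat F-F|\ge\tfrac12|\bar F_0-\bar F_1|\big(1-\mathrm{TV}(P_0,P_1)\big)-s.\tag{3}$$
This follows by integrating $|\hat F-\bar F_0|+|\hat F-\bar F_1|\ge|\bar F_0-\bar F_1|$ against $\min(P_0,P_1)$.

## III. A pathological channel

We first show that invertibility of $\mathbf\Pi$ does not ensure a polynomial rate. Let $\mathcal A=\{0,1,2,3,4\}$. The inputs $0,1,2$ are received without noise. Each of $3$ and $4$ is received unchanged or as $0$, with equal probabilities. Let $\Lambda(a,b)=1\{a\ne b\}$ for $a\ne4$, and let $\Lambda(4,b)=0$.

*Theorem 1:* For this channel and loss, $k=\lceil\log n\rceil+1$, and all large $n$, we have $\mathcal E(n,k)\gtrsim(\log n)^{-8}$.

*Proof:* A *record* consists of a binary label of length $k-1$, the symbol $2$, a center symbol, and $k$ zeros. Let $T=k^6$. A *group* consists of $T+1$ records with the same label. Form $x^n$ from $B=\lfloor n/((T+1)(2k+1))\rfloor$ groups with distinct labels, followed by zeros.

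In each group, the first record has center $3$. Of the others, $V^2$ have center $0$ and $T-V^2$ have center $4$, in uniformly random order. The variable $V$ is drawn independently for each group. Its law is that of $\mathrm{Bin}(2k,\frac12)-k$, conditioned to be even under prior 0 and odd under prior 1.

A window is centered on a record exactly when the symbol to the left of its center is $2$. All other windows have noiseless centers and cost nothing. A group therefore contributes $1$ to $nD_k$ if $V\ne0$ and its symbol $3$ is received as $0$. Otherwise it contributes $0$. Under prior 0, $\Pr(V=0)\ge1/(2k+1)$. Hence the two means of $nD_k$ differ by $\gtrsim B/k$, while both standard deviations are at most $\sqrt B$.

The number of 4s received in a group is a sufficient statistic for its $V$. With $u=(1+e^{\mathrm i\omega})/2$, its characteristic functions under the two priors differ by
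$$u^{T-k^2}p(u),\qquad p(u)=E_0u^{k^2-V^2}-E_1u^{k^2-V^2}.$$
The sum $\sum_j(-1)^j\binom{2k}{j}q(j)$ vanishes for every polynomial $q$ of degree less than $2k$. Thus the moments of $V^2$ of order less than $k$ agree, and $p$ vanishes to order $k$ at $u=1$. By Taylor's theorem, $|p(u)|\le2(k^2|1-u|)^k$ for $|u|\le1$. Since $|u|^2=1-|1-u|^2$, the characteristic functions differ by at most
$$2\max_{y\ge0}\,(k^2y)^ke^{-(T-k^2)y^2/2}\le2k^{-k/2}.$$
By Fourier inversion, the same bound holds for each point probability. Therefore $\mathrm{TV}(P_0,P_1)\le B(T+1)k^{-k/2}\le nk^{-k/2}\to0$. Now (3) gives $\mathcal E(n,k)\gtrsim B/(kn)\gtrsim k^{-8}$. ∎

## IV. Channels without noiseless inputs

In this section we assume that $\vartheta=\max_{a,y}\mathbf\Pi(a,y)<1$. For every $c$ and all $i<j$,
$$\Pr(C_i=c)\le\vartheta^{2k},\qquad\Pr(C_i=C_j)\le\vartheta^{2k}.\tag{4}$$
For the second bound, reveal $Z^n$ from left to right. Each of the $2k$ symbols of $C_j$ must match a symbol that has already been revealed.

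The following bound improves as $k$ grows, and so complements (1). A *unit matrix* is one with a single entry $1$ and all other entries $0$.

*Lemma 2:* Let $g$ be a function on nonnegative integer $M\times M$ matrices, with $g(0)=0$ and $|g(v+e)-g(v)|\le1$ for all $v$ and all unit matrices $e$. Then $\frac1n\sum_cg(N_c)$ has an estimator whose error, for every $x^n$, is
$$\lesssim\epsilon_k\overset{\rm def}{=}k^{3/2}\big(\vartheta^{2k/5}+n^{-1/2}\big).$$

*Proof:* If $g$ is linear, then $\sum_cg(\hat N_c)-\sum_cg(N_c)$ is a sum of independent, bounded, zero mean terms, one for each position. The normalized error is then $\lesssim n^{-1/2}$. After subtracting a linear function, we may therefore assume that $g$ vanishes on unit matrices and has increments at most $2$.

For $v\in[0,\infty)^M$, let $\Phi(v)=Eg(Y)$, where the entries $Y(a,y)$ are independent Poisson variables with means $v(a)\mathbf\Pi(a,y)$. Then
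$$|\Phi(v)-\Phi(v')|\le2\|v-v'\|_1,\qquad|\Phi(v)|\le2E(\|Y\|_1-1)_+\le\|v\|_1^2.\tag{5}$$

**Step 1: Poisson approximation.** We prove a bound of the Chen–Stein type [17]. Fix $c$ and write $N_c=\sum_i\xi_i$, where $\xi_i$ is zero or a unit matrix. For $t\in[0,1]$, let $V_t=\sum_iB_i\xi_i+Y_t$. Here the $B_i$ are Bernoulli$(t)$, the entries of $Y_t$ are Poisson with $EY_t=(1-t)EN_c$, and these variables are independent of each other and of $Z^n$. With $\nabla_eg(v)=g(v+e)-g(v)$,
$$\frac d{dt}Eg(V_t)=\sum_{i,e}\Big(E\big[1\{\xi_i=e\}\nabla_eg(V_t-B_i\xi_i)\big]-\Pr(\xi_i=e)\,E\nabla_eg(V_t)\Big).$$
Delete from both arguments all terms $B_j\xi_j$ with $|j-i|\le2k$. The arguments become equal and independent of $\xi_i$, so the summand becomes zero. Since $|\nabla_eg|\le2$, integrating over $t$ gives
$$|Eg(N_c)-\Phi(\nu_c)|\le4\sum_{|i-j|\le2k}\Big(1\{i\ne j\}\Pr(C_i=C_j=c)+\Pr(C_i=c)\Pr(C_j=c)\Big).$$
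By (4), these bounds sum over $c$ to $O(kn\vartheta^{2k})$. Changing one noisy symbol changes $\sum_cg(N_c)$ by $O(k)$. Hence
$$E\Big|\sum_cg(N_c)-\sum_c\Phi(\nu_c)\Big|\lesssim kn\vartheta^{2k}+k\sqrt n.\tag{6}$$

**Step 2: Estimation of $\nu$.** Let $\varepsilon=\vartheta^{2k/5}$, $q=\lceil n\varepsilon^2\rceil$ and $R=\lceil2Mn/\varepsilon\rceil$. For a vector $v$ indexed by pairs $(c,a)$, let $\|v\|_*$ be the maximum of $\langle f,v\rangle$ over vectors $f$ with entries in $\{0,\pm1\}$, at most $R$ of them nonzero. Then $\|v\|_*\le\sqrt R\,\|v\|_2$.

For a clean window $u=u_{-k}^k$, let $v_u(c,a)=1\{u_0=a\}\prod_{j\ne0}\mathbf\Pi(u_j,c_j)$. This is a probability vector with $\|v_u\|_2^2\le\vartheta^{2k}$, and $\nu$ is the sum of $v_u$ over the clean windows of $x^n$. Let $\mathcal V$ be the set of all vectors $\frac{n-2k}q\sum_{j=1}^qv_{u^{(j)}}$ with $u^{(j)}\in\mathcal A^{2k+1}$. It does not depend on $x^n$, and $\log|\mathcal V|\lesssim kq$.

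Following Maurey's argument [18], sample $q$ windows of $x^n$ with replacement. The resulting element of $\mathcal V$ has expected squared Euclidean distance at most $n^2\vartheta^{2k}/q$ from $\nu$. So some $\tilde\nu\in\mathcal V$ satisfies
$$\|\tilde\nu-\nu\|_*\le n\vartheta^k\sqrt{R/q}\lesssim n\varepsilon.$$

We now use a minimum distance estimate, as in [19]. For each ordered pair in $\mathcal V$, choose an $f$ that attains the norm of the difference. Let $d(v,v')$ be the maximum of $|\langle f,v-v'\rangle|$ over the chosen $f$, and let $\nu^*\in\mathcal V$ minimize $d(\cdot,\hat\nu)$. Then
$$\|\nu^*-\tilde\nu\|_*=d(\nu^*,\tilde\nu)\le2d(\tilde\nu,\hat\nu)\le2\|\tilde\nu-\nu\|_*+2d(\nu,\hat\nu).$$
Each $\langle f,\hat\nu\rangle$ has mean $\langle f,\nu\rangle$ and changes by $O(k)$ when one noisy symbol changes. McDiarmid's inequality and a union bound give $Ed(\nu,\hat\nu)\lesssim k\sqrt{nkq}$. Therefore
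$$E\|\nu^*-\nu\|_*\lesssim n\epsilon_k.\tag{7}$$

**Step 3: The estimator.** We use $\frac1n\sum_c\Phi(\nu^*_c)$. At most $2n/\varepsilon$ contexts have $\max(\|\nu_c\|_1,\|\nu^*_c\|_1)>\varepsilon$. Apply the first bound in (5) to these contexts and the second to the others. This gives
$$\sum_c|\Phi(\nu_c^*)-\Phi(\nu_c)|\le2\|\nu^*-\nu\|_*+2n\varepsilon.$$
The lemma follows from (6) and (7). ∎

*Theorem 3:* Let $\vartheta<1$, $h=\ln(1/\vartheta)$ and $\alpha=h/(5\ln M+2h)$. For every loss function,
$$\max_{1\le k\le n/4}\mathcal E(n,k)\lesssim(\log n)^{3/2}\,n^{-\alpha}.$$
Moreover, the realized regret of the DUDE with parameter $k$ has an estimator with error $\lesssim n^{-\alpha/3}\log n$, for all $x^n$ and all $k\le n/4$.

*Proof:* Define $k_1$ by $M^{k_1}/\sqrt n=\vartheta^{2k_1/5}$. The common value is $n^{-\alpha}$. Let $k_2=(3\ln n)/(2h)$.

For $k\le k_1$ use (1). For $k_1<k\le k_2$ apply Lemma 2 to a constant multiple of $g_*$. For $k>k_2$, (4) shows that all contexts are distinct with probability at least $1-1/n$. On that event, $g_*$ may be replaced by the linear function that agrees with it on unit matrices. The error is then $\lesssim n^{-1/2}$.

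The regret has the form $\frac1n\sum_cr(N_c)$, where $r(N_c)$ is the excess loss of the DUDE in context $c$. Since the DUDE minimizes the loss computed from $\hat N_c$,
$$0\le r(N_c)\lesssim\min\big(\|N_c\|_1,\|N_c-\hat N_c\|_1\big).$$
For $k\le k_1$ the estimate $0$ suffices, by (1). For $k>k_2$ we argue as before. In the remaining range we may assume $\epsilon_k\le1$, and we put $m=\epsilon_k^{-2/3}$. At most $n/m$ contexts occur more than $m$ times. By (1) and Cauchy–Schwarz, their expected contribution to the regret is $\lesssim\sqrt{k/m}$. The function $r(v)1\{\|v\|_1\le m\}$ has increments $\lesssim m$, so Lemma 2 estimates the rest with error $\lesssim m\epsilon_k$. The total is $\lesssim\sqrt k\,\epsilon_k^{1/3}\lesssim n^{-\alpha/3}\log n$. ∎

## V. Corrected estimator for the BSC

From now on, $\mathcal A=\{-1,+1\}$, the loss is the Hamming loss, and the channel is a BSC with $0<\delta<\frac12$. Let
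$$\rho=1-2\delta,\qquad\eta=\frac{2\rho^2}{1+\rho^2},\qquad\beta=1-\eta=\frac{2\delta(1-\delta)}{1-2\delta(1-\delta)}.$$
We let $k\to\infty$ with $k\le\kappa\log n$. All $o(\cdot)$ terms are uniform over clean sequences and windows. A quantity is *negligible* if it is $O(K^kn^{-a})$ for some constant $a>0$. This property is preserved by multiplication by $K^k$, and hence by summation over all windows. Finitely many such bounds occur below, and we choose $\kappa=\kappa(\delta)>0$ so that all of them tend to zero.

For a window $w=(c,z)$, let
$$U_w=\sum_ix_i1\{W_i=w\},\qquad\hat U_w=\sum_i1\{C_i=c\}\frac{Z_i/\rho+\rho z}2.$$
The identity $\min(a,b)=\frac12(a+b-|a-b|)$ gives
$$2nD_k=n-2k-\sum_w|U_w|,\qquad2n\tilde L_k=n-2k-\sum_w|\hat U_w|.\tag{8}$$
So our task is to estimate $F=\sum_w|U_w|$. The variables $U_w$ and $\hat U_w$ have the same mean $\mu_w$. Denote their variances by $\sigma_w^2$ and $\tau_w^2$, and let $n_c=\sum_i\Pr(C_i=c)\ge\delta^{2k}n/2$.

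Call a context, and the two windows with that context, *periodic* if it can occur at two distinct positions at distance at most $\sqrt k$. A context that can recur at distance $t\le\sqrt k$ is determined by $t+1$ of its symbols. Hence there are at most $2^{\sqrt k+2}$ periodic contexts.

*Lemma 4:* Let the clean symbols $X_i$ be independent, possibly deterministic. Let $\xi_i=1\{C_i=c\}\phi(X_i,Z_i)$ with $|\phi|\lesssim1$. Then $\mathrm{Var}\sum_i\xi_i\lesssim kn_c$. If $c$ is aperiodic, then $\mathrm{Var}\sum_i\xi_i=\sum_iE\xi_i^2+o(n_c)$.

*Proof:* Terms more than $2k$ apart are independent, which gives the first claim. Suppose $c$ is aperiodic. Then $\xi_i\xi_{i+t}=0$ for $0<t\le\sqrt k$. For $\sqrt k<t\le2k$, at least $t-1$ symbols of $C_{i+t}$ lie outside $W_i$, so $|E\xi_i\xi_{i+t}|\lesssim(1-\delta)^{t-1}\Pr(C_i=c)$. Finally, $\sum_{|i-j|\le2k}|E\xi_iE\xi_j|\lesssim k(1-\delta)^{2k}n_c$. ∎

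Let $m_c=n_c^{-1}\sum_ix_i\Pr(C_i=c)$, so that $\mu_w=n_c(m_c+\rho z)/2$. For aperiodic $w$, Lemma 4 gives
$$\frac{\sigma_w^2}{n_c}=\frac{1+\rho zm_c}2+o(1),\qquad\frac{\tau_w^2}{n_c}=\frac{\rho^{-2}+2\rho zm_c+\rho^2}4+o(1).$$
If also $|\mu_w|\le2n^{3/4}$, then $zm_c+\rho$ is negligible, and
$$\frac{\sigma_w^2}{n_c}=\frac{1-\rho^2}2+o(1),\qquad\frac{\sigma_w^2}{\tau_w^2}=\eta+o(1).\tag{9}$$
Thus, near a decision boundary, we observe $\mu_w$ with noise of variance $\tau_w^2$, while $E|U_w|$ is the absolute value smoothed by noise of variance about $\eta\tau_w^2$. Only the difference between these variances has to be removed. To do so we use
$$|y|=\frac2\pi\int_0^\infty\frac{1-\cos\omega y}{\omega^2}\,d\omega.\tag{10}$$
Away from the boundary no correction is needed, because $E|Y|\le\sqrt{EY^2}$ implies
$$0\le E|Y|-|EY|\le\frac{\mathrm{Var}\,Y}{2|EY|}.\tag{11}$$

Let $\Omega^2=2k\ln2$. On the convex set $\mathcal K=\{(u,v):0\le u\le v,\ \delta^{3k}n\le v\le kn\}$, define
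$$\Gamma(y;u,v)=\frac2\pi\int_0^{\Omega/\sqrt v}\big(e^{(v-u)\omega^2/2}-1\big)\frac{\cos\omega y}{\omega^2}\,d\omega.$$

We also need estimates of the variances. Each of $\sigma_w^2$ and $\tau_w^2$ is a sum over $i$ of a known function of at most $6k+1$ consecutive clean symbols, bounded by $O(k)$. Expand each function as a multilinear polynomial and substitute $Z_j/\rho$ for $x_j$. This gives unbiased estimates with standard deviation at most $K^k\sqrt n$. Let $(\hat\sigma_w^2,\hat\tau_w^2)$ be their Euclidean projection onto $\mathcal K$.

Finally, let $\chi(y)$ equal $1$ for $|y|\le n^{3/4}$ and $0$ for $|y|\ge2n^{3/4}$, with linear interpolation in between. The corrected estimator is
$$\hat D_k=\tilde L_k+\frac1{2n}\sum_{w\text{ aperiodic}}\chi(\hat U_w)\,\Gamma(\hat U_w;\hat\sigma_w^2,\hat\tau_w^2).$$

*Theorem 5:* If $k\to\infty$ and $k\le\kappa\log n$, then
$$\max_{x^n}E|\hat D_k-D_k|\le2^{(\beta+o(1))k}/\sqrt n.$$

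*Proof:* Let $\chi_w=\chi(\mu_w)$ for aperiodic $w$, and $\chi_w=0$ otherwise. If $\chi_w>0$, then (9) holds and $(\sigma_w^2,\tau_w^2)\in\mathcal K$ for large $k$.

On $\mathcal K$ we have $|\Gamma|\le K^k\sqrt n$, and the derivatives of $\Gamma$ in $u$ and $v$ are bounded by $K^k/\sqrt n$. Also, $E|\chi(\hat U_w)-\chi(\mu_w)|\lesssim\sqrt k\,n^{-1/4}$. So replacing $\chi(\hat U_w),\hat\sigma_w^2,\hat\tau_w^2$ by $\chi_w,\sigma_w^2,\tau_w^2$ changes $\sqrt n\,\hat D_k$ by an amount with negligible expected absolute value. By (8), it suffices to bound $E|\Psi-F|$, where
$$\Psi=\sum_w|\hat U_w|-\sum_{w:\chi_w>0}\chi_w\Gamma_w(\hat U_w),\qquad\Gamma_w=\Gamma(\,\cdot\,;\sigma_w^2,\tau_w^2).$$

We first bound the variances. Since $\int_0^A(e^{a\omega^2}-1)\,d\omega/\omega\le e^{aA^2}$ for $a\ge0$, (9) shows that $\Gamma_w$ has Lipschitz constant at most $2^{(\beta+o(1))k}$. Changing one noisy symbol changes the vectors $(U_w)$ and $(\hat U_w)$ by $O(k)$ in $\ell_1$ norm. So $\Psi$ and $F$ have standard deviations at most $2^{(\beta+o(1))k}\sqrt n$.

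The contribution of $w$ to the bias $E\Psi-EF$ is
$$(1-\chi_w)\,E\big(|\hat U_w|-|U_w|\big)+\chi_w\,E\big(|\hat U_w|-\Gamma_w(\hat U_w)-|U_w|\big).$$
For periodic $w$, the first term is at most $\sigma_w+\tau_w\lesssim\sqrt{kn}$ in absolute value. These terms total $2^{o(k)}\sqrt n$. For aperiodic $w$ with $\chi_w<1$, it is $O(kn^{1/4})$ by (11).

In the second term, (2) lets us replace $\hat U_w$ and $U_w$ by normal variables at a cost of $K^k$. By (10), the expectation then equals
$$\frac2\pi\int_{\Omega/\tau_w}^\infty\big(e^{-\sigma_w^2\omega^2/2}-e^{-\tau_w^2\omega^2/2}\big)\frac{\cos\omega\mu_w}{\omega^2}\,d\omega.$$
Its absolute value is at most $\tau_w2^{-k\sigma_w^2/\tau_w^2}\le\sqrt{n_c}\,2^{-(\eta-o(1))k}$. Since $\sum_c\sqrt{n_c}\le2^k\sqrt n$, the total bias is at most $2^{(\beta+o(1))k}\sqrt n$ in absolute value. ∎

## VI. A matching lower bound

We first construct a random clean sequence for which many windows lie exactly on a decision boundary, while their short shifts lie far from every boundary.

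Let $\ell=4k+1$ and $B=\lfloor n/\ell\rfloor-1$. For $1\le j\le B$, *block* $j$ consists of the positions $j\ell+t$ with *offset* $|t|\le2k$. Its *core* consists of those with $|t|\le k$. A window centered in a block meets no core of another block. The $O(k)$ windows centered outside the blocks meet no core.

Let $b=O(\log k)$ be the least integer with $(1+\rho^2/2)^b\ge k^3$. Choose a set $J$ of $b$ integers in $(k/4,k/2]$ whose nonzero differences are all distinct. A greedy choice works, since $b^3=o(k)$.

Under the reference law $Q$, the clean symbols are independent. The symbol at offset $t$ has mean $a_t$, where $a_0=m$, $a_t=\rho/2$ for $t\in J$, and $a_t=0$ for all other integers $t$. Symbols outside the blocks have mean zero. The parameter $m$, with $|m|\le(1+\rho)/2$, is chosen below. Until further notice, $\mu_w$, $\sigma_w^2$ and $n_c$ are computed under $Q$, averaging over both the clean sequence and the noise.

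The probability of seeing context $c$ at offset $t$ is
$$p_t(c)=4^{-k}\prod_{0<|j|\le k}(1+\rho a_{t+j}c_j),$$
and
$$\mu_{(c,z)}=B\sum_{|t|\le2k}p_t(c)\frac{a_t+\rho z}2+(n-2k-B\ell)\,4^{-k}\,\frac{\rho z}2.\tag{12}$$
Call $c$ *marked* if $c_j=+1$ for all $j\in J$. All marked contexts have the same value $p_0(c)=p$, and $k^3\le4^kp\le2k^3$. Put
$$\lambda=Bp,\qquad\sigma^2=\lambda(1-\rho^2)/2.$$
A context $c'$ is a *$t$-shift* of $c$ if $c'_j=c_{j+t}$ whenever both sides are defined. Given a set $\mathcal C$ of contexts, call a window *far* if it equals $(c,-1)$ for some $c\in\mathcal C$, or if its context is a $t$-shift of some $c\in\mathcal C$ with $0<|t|\le k/4$.

*Lemma 6:* For large $k$, there exist $m=-\rho+O(1/k)$ and a set $\mathcal C$ of $4^{k-o(k)}$ marked aperiodic contexts such that:

1. For $c\in\mathcal C$ and $w=(c,+1)$, we have $\mu_w=0$, $n_c=(1+o(1))\lambda$ and $\sigma_w=(1+o(1))\sigma$.
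2. Every far window has $|\mu_w|\gtrsim\lambda$.
3. Every aperiodic window has $\sigma_w\gtrsim\sigma/k$.

*Proof:* Let $t\ne0$. The factor of $p_t(c)$ that involves $m$, if any, is at most $2$. At most one $j\in J$ has $t+j\in J$. So the average of $\max_mp_t(c)$ over marked $c$ is at most $3\cdot4^{-k}$. By Markov's inequality, at least half of the marked contexts satisfy
$$\sum_{0<|t|\le2k}p_t(c)\le p/k\quad\text{for all }m.\tag{13}$$
Discard the periodic ones.

Consider (12) with $z=+1$ as a function of $m$. A term with $t\ne0$ is determined by $a_t$, the numbers of $+1$s and $-1$s of $c$ that fall on $J$, and the symbol, if any, that falls on offset $0$. It is therefore one of at most $6(b+1)^2$ functions. The whole sum is one of at most $\ell^{6(b+1)^2}=2^{o(k)}$ functions. Let $\mathcal C$ be a largest class of the remaining contexts that share the same function. By (13), this function is $\lambda((m+\rho)/2+O(1/k))$. By continuity it vanishes at some $m=-\rho+O(1/k)$. The rest of part 1 follows from (13) and Lemma 4.

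For part 2, note first that $\mu_{(c,-1)}=\lambda(-\rho+O(1/k))$ for $c\in\mathcal C$. Now let $c'$ be a $t$-shift of $c\in\mathcal C$, with $0<|t|\le k/4$. Since $J\subset(k/4,k/2]$, every $j\in J$ has $c'_{j-t}=c_j$ and $c'_j=c_{j+t}$. Hence
$$p_t(c')\ge(1-\rho)p,\qquad(1-\rho)p_0(c')\le p_{-t}(c)\le p/k.$$
In the expression (12) for $\mu_{(c',z)}$, the term at offset $0$ is thus $O(\lambda/k)$. All other terms have the sign of $z$, and the one at offset $t$ has size $\gtrsim\lambda$.

For part 3, the windows at the $k$ offsets $t<-k$ are uniformly distributed. Lemma 4 then gives $\sigma_w^2\gtrsim n_c\ge Bk4^{-k}\gtrsim\lambda/k^2$. ∎

*Theorem 7:* If $k\to\infty$ and $k\le\kappa\log n$, then
$$\mathcal E(n,k)=2^{(\beta+o(1))k}/\sqrt n.$$

*Proof:* The upper bound is Theorem 5. For the lower bound, fix $\eta'\in(\eta,1)$, and now let $\Omega^2=2\eta'k\ln2$. We construct two priors and apply (3) to $F$.

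**Step 1: The priors.** For $c\in\mathcal C$, define a function of a clean core by
$$f_c(x_{-k}^k)=\frac{x_0-m}{1-m^2}\prod_{0<|j|\le k}\frac{Q(Z_j=c_j)\,\mathbf\Pi^{-1}(c_j,x_j)}{Q(X_j=x_j)},$$
where subscripts denote offsets. Then $|f_c|\le K^k$ and $E_Qf_c=0$. A calculation in each coordinate gives
$$E_Q[f_c\mid Z_{-k}^k]=1\{C_0=c\}\frac{\rho Z_0}{1+\rho mZ_0}.\tag{14}$$

Given real parameters $\theta=(\theta_c)_{c\in\mathcal C}$, let $\bar\theta_c$ be $\theta_c$ clipped to $[-n^{1/20},n^{1/20}]$. Draw the cores independently, with density
$$1+\frac{2\sigma}\lambda\sum_{c\in\mathcal C}\bar\theta_cf_c$$
relative to $Q$, and draw the other symbols as under $Q$. This density is within $K^kn^{1/20-1/2}$ of $1$, so it is positive.

Under both priors the $\theta_c$ are independent. Under prior 0 they are $N(0,k^2)$. Under prior 1 they have density $1+\frac12(\cos\Omega\theta_c-\zeta)$ relative to $N(0,k^2)$, where $\zeta=e^{-k^2\Omega^2/2}$. Both laws are symmetric, with variance $O(k^2)$. Their characteristic functions satisfy $\varphi_0(\xi)=e^{-k^2\xi^2/2}$ and
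$$\varphi_1(\xi)-\varphi_0(\xi)=\tfrac12\zeta\,\varphi_0(\xi)\big(\cosh(k^2\Omega\xi)-1\big)\ge0.\tag{15}$$
This difference is at least $\frac14\varphi_0(\xi-\Omega)-\frac12\zeta$, which is $\gtrsim1$ when $|\xi-\Omega|\le1/k$.

**Step 2: The priors are indistinguishable.** By (14), the joint law of all noisy symbols other than the core centers does not depend on $\theta$. Condition on these symbols. The centers then split into independent groups according to their contexts. The law of the group of $c\in\mathcal C$ depends only on $\theta_c$, and the other groups have fixed laws.

The likelihood ratio of the two priors for group $c$ is $1+\frac12(R_c-\zeta)$, where $R_c=E_0[\cos\Omega\theta_c\mid Z^n]$. Bounding the relative entropy of each group by its $\chi^2$ divergence gives
$$\mathrm{KL}(P_1\|P_0)\le\sum_{c\in\mathcal C}E_0R_c^2.\tag{16}$$

Fix $c$. Let $d_j$ be $2\sigma/\lambda$ times the right side of (14), evaluated on core $j$. The likelihood of $\theta_c$ is proportional to $\prod_j(1+\bar\theta_cd_j)$. We have $|d_j|\lesssim\lambda^{-1/2}$, $E_Qd_j=0$, and
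$$\eta_k\overset{\rm def}{=}B\,E_Qd_j^2=\frac{2\rho^2(1-\rho^2)}{1-\rho^2m^2}=\eta+o(1).$$
Given $\theta$, the sum $Y=\sum_jd_j$ has mean $\eta_k\bar\theta_c$ and variance $O(1)$. Hence $E_0Y^2\lesssim k^2$. For $V=\sum_jd_j^2$, the conditional mean and variance of $V-\eta_k$ are negligible. By Chebyshev's inequality, outside an event of negligible probability,
$$|V-\eta_k|\le1/k,\qquad|Y|\le Vn^{1/20}/2.$$

When these inequalities hold, the log-likelihood equals $\bar\theta_cY-\bar\theta_c^2V/2$ up to a negligible remainder $O(n^{3/20}\lambda^{-1/2})$. This quadratic is nonpositive for $|\theta_c|>n^{1/20}$, with or without clipping, and that region has negligible prior mass. The integral of $e^{\theta_cY-\theta_c^2V/2}$ against prior 0 is at least $(1+k^2V)^{-1/2}$. Therefore the posterior of $\theta_c$ is within negligible total variation of a normal law with variance $1/(V+k^{-2})$.

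It follows that $E_0R_c^2\le e^{-\Omega^2/(\eta+o(1))}$, up to a negligible term. Since $\eta'>\eta$ and $|\mathcal C|\le4^k$, the right side of (16) tends to zero. By Pinsker's inequality, $\mathrm{TV}(P_0,P_1)\to0$.

**Step 3: The effect of $\theta$ on the windows.** Each window meets at most one core. Hence
$$E[U_w\mid\theta]=\mu_w+\sum_{c\in\mathcal C}A_{w,c}\bar\theta_c,\qquad A_{w,c}=\frac{2\sigma}p\sum_{|t|\le2k}E_Q\big[f_cX_t1\{W_t=w\}\big].$$
Each expectation factors over coordinates.

- For $t=0$, it equals $p/2$ if $w$ has context $c$, and $0$ otherwise.
- For $|t|>k$, it vanishes, because the window misses offset $0$.
- For $0<|t|\le k$, it vanishes unless the context of $w$ is a $t$-shift of $c$. In that case, each core coordinate $j\ne0,t$ contributes $Q(Z_j=c_j)$. The coordinates $0$ and $t$ contribute bounded factors. The $|t|$ window coordinates outside the core contribute $\frac12$ each. The expectation is thus $O(p2^{-|t|})$.

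A context has $O(2^{|t|})$ $t$-shifts, and is a $t$-shift of $O(2^{|t|})$ contexts. We conclude that
$$\sum_w|A_{w,c}|\lesssim k\sigma,\qquad\sum_c|A_{w,c}|\lesssim k\sigma,\tag{17}$$
$$A_{w,c}=\sigma1\{w=(c,+1)\}+O(\sigma2^{-k/4})\quad\text{if }w\text{ is not far}.\tag{18}$$

**Step 4: Concentration of $F$.** For aperiodic $w$, let
$$H_w(\theta)=E_G\Big|\mu_w+\sum_cA_{w,c}\theta_c+\sigma_wG\Big|,$$
where the expectation is over $G$ only. Let $H$ be the sum of these functions.

The variance of $U_w$ given $\theta$ is a sum of $O(kn)$ covariances, each involving at most two cores. It therefore differs from $\sigma_w^2$ by at most $K^kn^{1/2+1/20}$. Also, $E|\theta_c-\bar\theta_c|$ is negligible. By (2), with $d=O(k)$, the quantity $n^{-1/2}\big|E[|U_w|\mid\theta]-H_w(\theta)\big|$ has negligible expectation. For periodic $w$, (17) gives $E\big|E[|U_w|\mid\theta]-|\mu_w|\big|\lesssim k^2\sqrt n$.

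Given $\theta$, the cores and the remaining symbols, each taken with its channel output, are independent. Each affects $F$ by $O(k)$, so $\mathrm{Var}(F\mid\theta)\lesssim k^2n$. By (17), the Efron–Stein inequality and $|\mathcal C|p\le1$, we also have $\mathrm{Var}\,H(\theta)\lesssim|\mathcal C|(k\sigma)^2k^2\lesssim k^4n$. Altogether, for $j=0,1$,
$$E_j|F-\bar F_j|\le2^{o(k)}\sqrt n,\qquad\text{where }\bar F_j=E_jH+\sum_{w\text{ periodic}}|\mu_w|.\tag{19}$$

**Step 5: Separation.** By (10), the difference $\Delta_w=E_0H_w-E_1H_w$ equals
$$\frac2\pi\int_0^\infty\cos(\omega\mu_w)\,e^{-\sigma_w^2\omega^2/2}\Big[\prod_c\varphi_1(A_{w,c}\omega)-\prod_c\varphi_0(A_{w,c}\omega)\Big]\frac{d\omega}{\omega^2}.$$

**Case 1:** $w=(c,+1)$ with $c\in\mathcal C$. Here $\mu_w=0$, so the integrand is nonnegative by (15). By part 2 of Lemma 6, $w$ is not far. Then (17) and (18) give $A_{w,c}=(1+o(1))\sigma$ and $\sum_{c'\ne c}A_{w,c'}^2\lesssim k\sigma^22^{-k/4}$. On the interval $|A_{w,c}\omega-\Omega|\le1/k$, the bracket is at least
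$$(\varphi_1-\varphi_0)(A_{w,c}\omega)\prod_{c'\ne c}\varphi_0(A_{w,c'}\omega)\gtrsim1.$$
Integrating over this interval gives
$$\Delta_w\gtrsim\frac\sigma{k\Omega^2}\,e^{-(1+o(1))\Omega^2/2}=\sigma\,2^{-(\eta'+o(1))k}.$$

**Case 2:** $w$ is far. By (11), (17) and part 2 of Lemma 6, both $E_0H_w$ and $E_1H_w$ are within $O((\sigma_w^2+k^4\sigma^2)/\lambda)\le K^k$ of $|\mu_w|$. These windows contribute $o(\sqrt n)$ in total.

**Case 3:** $w$ is any other aperiodic window. By (18) and part 3 of Lemma 6, $k^2\Omega|A_{w,c}|\le\sigma_w$ for all $c$ when $k$ is large. By (15), the bracket is at most $4^k\zeta(\cosh\sigma_w\omega-1)$. Hence $|\Delta_w|\lesssim4^k\zeta\sigma_w$. Since $\zeta=2^{-\eta'k^3}$, these windows also contribute $o(\sqrt n)$ in total.

We have $|\mathcal C|\sigma=2^{k-o(k)}\sqrt n$, so the three cases give
$$\bar F_0-\bar F_1\ge2^{(1-\eta'-o(1))k}\sqrt n.$$
With Step 2, (19), (3) and (8), this yields $\mathcal E(n,k)\ge2^{(1-\eta'-o(1))k}/\sqrt n$. The bounds on the negligible terms do not depend on $\eta'$, so neither does $\kappa$. Letting $\eta'$ decrease to $\eta$ completes the proof. ∎

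The same construction shows that the correction of Section V is needed.

*Theorem 8:* If $k\to\infty$ and $k\le\kappa\log n$, then
$$\max_{x^n}E|\tilde L_k-D_k|=2^{(1+o(1))k}/\sqrt n.$$

*Proof:* The upper bound is (1). Draw $X^n$ from $Q$, and let $w=(c,+1)$ with $c\in\mathcal C$. By Lemma 6, $E[U_w\mid X^n]$ has second moment at most $\lambda$. By Lemmas 4 and 6, $\sum_i\Pr(C_i=c\mid X^n)$ has mean $(1+o(1))\lambda$ and variance $\lesssim k\lambda$.

We now return to the notation of Section V for a fixed clean sequence. By Chebyshev's inequality, there is an $x^n$ for which at least half of these windows have $|\mu_w|\le2\sqrt\lambda$ and $\lambda/2\le n_c\le2\lambda$. For each of them, (2) and (9) give $E|\hat U_w|-E|U_w|\gtrsim\sqrt\lambda$. Together they contribute at least $2^{k-o(k)}\sqrt n$ to $2nE(D_k-\tilde L_k)$.

For the other aperiodic windows with $|\mu_w|\le2n^{3/4}$, we have $\tau_w\ge\sigma_w$, so the difference is at least $-K^k$ by (2). The remaining windows contribute at most $2^{o(k)}\sqrt n$ in absolute value, as in the proof of Theorem 5. ∎

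**Larger windows.** Taking $k=\lfloor\kappa\log n\rfloor$ in Theorem 7 shows that the exponent $\alpha$ of Theorem 3 cannot be replaced by $\frac12$. For the BSC, the minimax error at the worst window size therefore lies between two negative powers of $n$, both larger than $n^{-1/2}$. We have not determined its exact exponent. The construction above needs $k\le\kappa\log n$, in part because $f_c$ inverts the channel on every symbol of the context.

**Other channels.** Theorem 7 is proved only for the BSC with Hamming loss. Its exponent comes from the variance ratio (9) at a decision boundary. For larger alphabets, several boundaries can meet, and the corresponding formula remains open. It is also open whether the rate of Theorem 3 can be attained efficiently, since the estimator of Lemma 2 uses an exhaustive search.

## References

[1] T. Weissman, E. Ordentlich, G. Seroussi, S. Verdú, and M. J. Weinberger, "Universal discrete denoising: Known channel," *IEEE Trans. Inform. Theory*, 51(1), 2005.

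[2] K. Viswanathan and E. Ordentlich, "Lower limits of discrete universal denoising," *IEEE Trans. Inform. Theory*, 55(3), 2009.

[3] E. Ordentlich, M. J. Weinberger, and T. Weissman, "Multi-directional context sets with applications to universal denoising and compression," in *Proc. IEEE Int. Symp. Inform. Theory*, 2005.

[4] T. Moon and T. Weissman, "Discrete denoising with shifts," arXiv:0708.2566, 2007.

[5] E. Ordentlich, K. Viswanathan, and M. J. Weinberger, "Denoiser-loss estimators and twice-universal denoising," HP Laboratories report HPL-2009-343, 2009.

[6] E. Ordentlich, K. Viswanathan, and M. J. Weinberger, "Twice-universal denoising," *IEEE Trans. Inform. Theory*, 59(1), 2013.

[7] E. Ordentlich, "Denoising as well as the best of any two denoisers," arXiv:2007.05905, 2020.

[8] W. Kong and G. Valiant, "Estimating learnability in the sublinear data regime," in *Advances in Neural Information Processing Systems*, 2018.

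[9] T. T. Cai and M. G. Low, "Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional," *Ann. Statist.*, 39(2), 2011.

[10] J. Jiao, Y. Han, and T. Weissman, "Minimax estimation of the $L_1$ distance," *IEEE Trans. Inform. Theory*, 64(10), 2018.

[11] A. Orlitsky, A. T. Suresh, and Y. Wu, "Estimating the number of unseen species: A bird in the hand is worth $\log n$ in the bush," arXiv:1511.07428, 2015.

[12] Y. Polyanskiy and Y. Wu, "Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens," arXiv:1902.05616, 2019.

[13] T. Kim and B. Sen, "Empirical Bayes estimation and inference via smooth nonparametric maximum likelihood," arXiv:2603.27843, 2026.

[14] J. Fan, "On the optimal rates of convergence for nonparametric deconvolution problems," *Ann. Statist.*, 19(3), 1991.

[15] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*, Oxford University Press, 2013.

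[16] N. Ross, "Fundamentals of Stein's method," *Probability Surveys*, 8, 2011.

[17] R. Arratia, L. Goldstein, and L. Gordon, "Two moments suffice for Poisson approximations: The Chen–Stein method," *Ann. Probab.*, 17(1), 1989.

[18] G. Pisier, "Remarques sur un résultat non publié de B. Maurey," *Séminaire d'Analyse Fonctionnelle*, École Polytechnique, 1980–1981.

[19] Y. G. Yatracos, "Rates of convergence of minimum distance estimators and Kolmogorov's entropy," *Ann. Statist.*, 13(2), 1985.
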